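# The Depth Threshold for One-Step Adversarial Attacks on Balanced Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Random neural networks of constant depth are fooled by a single gradient step. Very deep random ReLU networks can escape this attack, but for a degenerate reason: their output has the same sign everywhere. Montanari and Wu asked what happens once the network is *balanced*, so that both labels occur and adversarial examples must exist. We answer this question for ReLU networks.

More precisely, consider a Gaussian network with input dimension $d$, width $n\ge d$ and depth $L$, thresholded at its median. We show that the attack has a phase transition at
$$L\asymp \min\{\sqrt{nd},\,n^{2/3}\}.$$
Below this depth, one gradient step succeeds with probability tending to one. Above it, no prescribed imperceptible step does better than a coin toss, although a step computed from the first layer still succeeds. We also compute the limiting success probability in the critical window. The proof represents the attack exactly, at finite width, as a four-dimensional Markov chain indexed by depth.

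## 1 Introduction

Neural networks can be made to change their predictions by very small changes of the input [SZS+14]. These *adversarial examples* are also easy to find: one step along the gradient, the fast gradient sign method (FGSM) of [GSS15], is often enough. For a classifier $\operatorname{sign}F$ and an input with $\|x\|=\sqrt d$, the Euclidean version of this attack is
$$x^{\varepsilon}=x-\varepsilon\,\operatorname{sign}(F(x))\,\frac{\nabla F(x)}{\|\nabla F(x)\|}.\tag{1}$$
We call the step imperceptible if $\varepsilon\ll\sqrt d$, and successful if it changes the sign of $F$.

Isoperimetry explains why adversarial examples exist. If each label occupies half of the sphere, most points are within distance $O(1)$ of the other label [GMF+18]. It does not explain why (1) works.

A sequence of papers addressed this second question for networks with random weights. Daniely and Schacham [DS20] analyzed gradient attacks on ReLU networks with rapidly decreasing widths. Success of a single step was proved for two layers in [BCGT21], and for multi-layer ReLU networks in [BBC21]. Montanari and Wu [MW23] allowed arbitrary widths and general activations, and Daniely and Mehalel [DM26] recently treated convolutional networks. These results concern fixed depth, and the explicit constants of [BBC21] require depth $o(\log d)$.

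In the other direction, [BBC21] exhibited ReLU networks of depth at least $d^3$ that are nearly constant. Montanari and Wu observed that this example has no decision boundary, and so says nothing about the difficulty of finding one. They asked whether subexponential depth is necessary for FGSM to succeed after balancing, and suggested that deep networks become too rough for a single step [MW23, Section 5].

We settle this question for ReLU networks whose hidden layers have a common width $n\ge d$. Our contributions are the following.

**The threshold.** FGSM succeeds with high probability if $L\ll\min\{\sqrt{nd},n^{2/3}\}$, and does not if $L\gg\min\{\sqrt{nd},n^{2/3}\}$. Thus no bound on the depth in terms of $d$ alone is necessary: a network of exponential depth is still fooled if it is wide enough. When $n=d$, however, any depth $L\gg d^{2/3}$ defeats the attack.

**The critical window.** At the threshold, the success probability converges to an explicit limit in $(0,1)$, determined by a planar differential equation.

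**Gradient masking.** Above the threshold the network remains vulnerable to a step along the gradient of the norm of its first layer. The misleading gradients documented for adversarial defenses in [ACW18] therefore arise from depth alone.

**An exact Markov chain.** We build on the Gaussian conditioning technique [Bol14, BM11], which [MW23] brought to this problem. For two *fixed* inputs, the angle between the hidden representations is known to be a Markov chain [LNR22, JN24]. The input $x^\varepsilon$ depends on all the weights, which destroys this property. We show that two additional coordinates restore it.

Section 2 states the main theorem and Section 3 proves it. Section 4 treats the critical window, and Section 5 the first-layer attack. The supporting lemmas are proved in the appendix.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $a\ll b$ for $a/b\to0$, and $a\lesssim b$ for $a\le Cb$. Throughout, $q\ge2$ is an arbitrary fixed exponent, constants may depend on fixed exponents, and $n$ is sufficiently large. For a random variable $Y$, $\|Y\|_q$ is its $L^q$ norm, $\operatorname{fl}(Y):=\|Y-\mathbb EY\|_q$, and $Y=O_q(b)$ means $\|Y\|_q\lesssim b$ for every $q$. The norm *on an event* $E$ is $\|Y1_E\|_q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-B})$ for every fixed $B$. We set
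$$\nu=\frac{\log^2 n}{n},\qquad K=\lceil 1/\nu\rceil .$$

We use the following consequence of the Burkholder–Rosenthal inequality [Bur73, Theorem 21.1]. If martingale differences $\Delta_l$ have conditional $L^q$ norms bounded by predictable variables $s_l$, then
$$\Big\|\sum_l\Delta_l\Big\|_q\lesssim\Big\|\Big(\sum_l s_l^2\Big)^{1/2}\Big\|_q.\tag{2}$$

## 2 Balanced random ReLU networks

Let $\sigma(t)=\max(t,0)$. Let $W_1\in\mathbb R^{n\times d}$, $W_2,\dots,W_L\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$ have independent standard Gaussian entries. By homogeneity, the variance chosen for each layer is immaterial. Define
$$h_0(z)=z,\qquad h_l(z)=\sigma(W_lh_{l-1}(z)),\qquad f(z)=\langle a,h_L(z)\rangle .$$
Let $M$ be the smallest median of $f$ under the uniform measure on the sphere of radius $\sqrt d$. The balanced network is
$$F(z)=f\big(\sqrt d\,z/\|z\|\big)-M.$$
Inputs are normalized because otherwise a mere rescaling could change the label.

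Fix $x$ with $\|x\|=\sqrt d$. Define $x^\varepsilon$ by (1), with $x^\varepsilon=x$ if the gradient vanishes or is undefined. Put
$$\Psi(\varepsilon)=\mathbb P\big(\operatorname{sign}F(x^\varepsilon)\ne\operatorname{sign}F(x)\big),\qquad \lambda=\frac{L^2}{nd}+\frac{L^3}{n^2}.$$
All limits are taken as $d\to\infty$, with $n,L,\varepsilon$ deterministic functions of $d$. We always assume $n\ge d$ and $L=o(2^n)$. The last condition says precisely that $f(x)\neq0$ with probability tending to one.

**Theorem 2.1.** *The following hold.*

1. *If $\lambda\to0$, then $\Psi(\varepsilon)\to1$ for all step lengths in the nonempty range*
$$\frac1L+\frac1{\sqrt n}\ll\varepsilon\ll\frac1{\sqrt{n\lambda}}.$$
2. *If $\lambda\to\infty$, then $\limsup\Psi(\varepsilon)\le1/2$ for all $\varepsilon\ll\sqrt d$. If in addition $\varepsilon\ll n^{1/8}$, then $\Psi(\varepsilon)\to0$.*
3. *Fix $\delta,B>0$ and suppose $\lambda\ge n^\delta$. Take any deterministic set of at most $n^B$ step lengths, each at most $n^{-\delta}\sqrt d$. The probability that at least one of them succeeds is at most $1/2+o(1)$. It is $o(1)$ if the lengths are also at most $n^{1/8-\delta}$.*

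**Remark 2.1.** The steps in claim 1 are imperceptible, since $(n\lambda)^{-1/2}\le\sqrt d/L$. The constant $1/2$ in claim 2 is attained whenever $n^{1/4}\ll\varepsilon\ll\sqrt d$. Such a long step increases $|f|$ in *both* directions along the gradient. It therefore fools one class and leaves the other untouched.

**Remark 2.2.** The same estimates locate the threshold for the unbalanced classifier, in which $M$ is replaced by $0$. If $L\ll\min\{\sqrt d,n^{1/3}\}$, the success probability tends to one for $1\ll\varepsilon\ll(n\lambda)^{-1/2}$. If $L\gg\min\{\sqrt d,n^{1/3}\}$, it tends to zero for all $\varepsilon\ll\sqrt d$. This and the previous remark are proved at the end of Section 3.

**Remark 2.3.** Claim 3 covers line search over a grid of any polynomial size. We do not treat exact line search over a continuum of lengths, or activations other than the ReLU.

### 2.1 Proof technique

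We first describe the argument informally. Measure outputs in units of $\|h_L(x)\|$. Two random inputs reach the last layer at an angle $O(1/L)$, and their norms there differ by a factor $1+\Theta(n^{-1/2})$. To cross the median, the attack must therefore change the output by about $1/L+1/\sqrt n$.

The change that a gradient step produces is essentially a product $\tau_LX_L$. Here $\tau_l$ is the angle between the representations of $x$ and $x^\varepsilon$ at layer $l$, and $X_l$ is the component of the backpropagated gradient along their difference. Initially $X_0^2\approx d$.

Two effects limit this product. First, neurons that switch on or off contract the angle, so that $\tau_l\lesssim1/l$ however long the step. Second, each layer adds a component unrelated to the gradient, so that even for an infinitesimal step
$$\frac1{X_l^2}\approx\frac1d+\frac{2l}n\qquad(l\ll n).$$
This is a counterpart of the spreading of the Jacobian spectrum with depth [PSG17]. Hence $|\tau_LX_L|\lesssim(n\lambda)^{-1/2}$, which is much larger than $1/L+1/\sqrt n$ exactly when $\lambda\ll1$.

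To make this rigorous, we show that $(\tau_l,X_l)$ are coordinates of a Markov chain. A gradient direction and a fixed direction give *the same transition kernel*, and differ only in the law of $X_0$. Two Lyapunov functions control the first $K$ layers. For deeper layers, we compare the two initial laws by a change of measure.

## 3 Proof of Theorem 2.1

In the auxiliary results we write the input dimension as $m+1$, where $1\le m\le n$. We will use both $m=d-1$ and $m=1$.

Put $v_0=x/\|x\|$ and $a_L=a$. Define the normalized forward and backward passes by
$$g_l=W_lv_{l-1},\quad R_l=\|\sigma(g_l)\|,\quad v_l=\frac{\sigma(g_l)}{R_l},\quad D_l=\operatorname{diag}(1\{g_l>0\}),$$
$$e_l=\frac{D_la_l}{\|D_la_l\|},\qquad a_{l-1}=W_l^{\mathsf T}e_l .$$
If $\sigma(g_l)=0$, we call the layer dead, set $D_l=I$, and let $v_l$ be a fixed unit vector. Some layer is dead with probability at most $L2^{-n}=o(1)$. Otherwise $\nabla f(x)$ is a positive multiple of $a_0$.

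Consider a second input $x'$ with $\|x'\|=\|x\|$. Write
$$\frac{h_l(x')}{\|h_l(x)\|}=e^{S_l}\,\frac{v_l+\tau_l\omega_l}{\sqrt{1+\tau_l^2}},\qquad \omega_l\perp v_l,\quad\|\omega_l\|=1,\quad \tau_l>0,$$
and set
$$Z_l=\langle a_l,v_l\rangle,\qquad X_l=\langle a_l,\omega_l\rangle,\qquad p_l=\tau_lX_l .$$
If a layer is dead or no such representation exists, we set $X_l=\tau_l=S_l=0$ from then on. With $\bar f=f/\|h_L(x)\|$, outside these degenerate cases,
$$\bar f(x)=Z_L,\qquad \bar f(x')=e^{S_L}\frac{Z_L+p_L}{\sqrt{1+\tau_L^2}}.\tag{3}$$

**Lemma 3.1.** *For each $l$, the vector $a_l$ is standard Gaussian and independent of $W_1,\dots,W_l$. If $\tau_0$ is deterministic and $\omega_0$ is a function of $a_0$, then $(Z_l,X_l,\tau_l,S_l)$ is a Markov chain whose kernel depends only on $n$.*

*Given the state $(Z,X,\tau,S)$ at time $l$, the triple $(g,u,a')=(W_{l+1}v_l,W_{l+1}\omega_l,a_{l+1})$ is distributed as follows. The pair $(g,a')$ consists of independent standard Gaussian vectors conditioned on $\langle g,e\rangle=Z$, where $e=Da'/\|Da'\|$ and $D$ is the activation pattern of $g$. Further,*
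$$u=\xi+(X-\langle\xi,e\rangle)e$$
*for an independent standard Gaussian vector $\xi$.*

The proof is in Appendix A.1. Let $x^\pm$ be the two inputs for which $\omega_0$ is plus or minus the normalized projection of $a_0$ onto $v_0^\perp$. For $\tau_0=\varepsilon/\sqrt d$, the normalization of $x^\varepsilon$ is one of these two points. For $x^\pm$, the chain starts with independent $Z_0\sim\mathsf N(0,1)$ and $X_0\sim\pm\chi_m$.

For a deterministic $\omega_0$ we have instead $X_0\sim\mathsf N(0,1)$, and we call this the *null chain*. Both chains can be continued past time $L$. We enlarge the probability space whenever convenient.

The next lemma describes one transition, with primes denoting the new state. Call a state *regular* if $|Z|\le\log n$, $X^2\le2n$ and $0<\tau\le\tau_*$, where $\tau_*$ is a small absolute constant.

**Lemma 3.2.** *Fix a regular state and put $w=\sqrt{1+2X^2/n}$. There is an event $\mathcal E$, of overwhelming probability uniformly in the state, on which $X'^2\le2n$ and $\tau/2\le\tau'\le3\tau$. Conditionally on $\mathcal E$,*
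$$\mathbb E\frac{\tau'^2}{\tau^2}=w^2-\frac{2\tau}{3\pi}(2w^3-1)+O(\tau^2+\nu),\qquad \operatorname{fl}\Big(\frac{\tau'^2}{\tau^2}\Big)\lesssim\sqrt\nu,\tag{4}$$
$$\mathbb Ep'=p\Big(1-\frac{\tau w}\pi\Big)+O\big(|p|(\tau^2+\nu)+\tau^2+\tau\nu\big),\qquad\operatorname{fl}(p')\lesssim\tau^{3/2}+(\tau+|p|)\sqrt\nu,\tag{5}$$
$$\mathbb E(S'-S)=s^++O\Big(\frac{|pZ|}n+\frac{\tau^2}{\sqrt n}+\frac\tau n\Big),\qquad\operatorname{fl}(S')\lesssim\frac\tau{\sqrt n}+\frac{|pZ|}n,\tag{6}$$
*where $s^+\in[p^2/(2n),\,2p^2/n]$ is a function of the state.*

The proof is in Appendix A.2. For $w=1$, the contraction $2\tau/(3\pi)$ in (4) is the one known for fixed inputs [JN24].

The *conditioned chain* makes each transition conditionally on $\mathcal E$, and stops at the first time $\zeta$ at which the state is not regular. Let $H\ge K$ be a horizon bounded by a fixed power of $n$. We couple the true and conditioned chains so that w.o.p. they agree up to time $\zeta\wedge H$.

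From now on we start from $x^\pm$ with $\tau_0\le\tau_*$, and set
$$\mu=\tau_0+(\tau_0^2m/n)^{1/3}+\nu,\qquad\mu_l=\min\{\mu,1/(l+1)\},$$
$$\mathcal D=\{|Z|\le\log n,\ X^2\le n^{0.01},\ 0<\tau\le n^{-0.99}\}.$$

**Lemma 3.3.** *For the conditioned chain and $l\le K$, with norms taken on $\{l<\zeta\}$,*
$$\|Z_l\|_q\lesssim1,\qquad\|\tau_l\|_q\lesssim\mu_l,\qquad\|p_l\|_q\lesssim\min\{\sqrt m\,\mu_l,\ \sqrt n\,\mu_l^{3/2}\}.$$
*Moreover, $\mathbb P(\max_{l\le K\wedge\zeta}\tau_l\ge t)\lesssim(\mu/t)^q$ for all $t>0$. With probability $1-O(\mu^q)$, we have $\zeta>H$ and the chain lies in $\mathcal D$ at all times in $[K,H]$.*

Two further lemmas handle the layers beyond $K$.

**Lemma 3.4.** *W.o.p., either the true chain is outside $\mathcal D$ at some time in $[K,H]$, or $\sum_{l=K}^H\tau_l\le n^{0.2}$.*

**Lemma 3.5.** *Fix $1\le J\le L$, and let $f_J$ be the function computed by the layers after $J$, so that $f=f_J\circ h_J$. With probability $1-O(1/n)$, either some layer is dead, or $\|a\|\le2\sqrt n$ and*
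$$|f_J(v_J+z)-f_J(v_J)|\le\frac1n\prod_{l>J}R_l\qquad\text{for all }z\perp v_J\text{ with }\|z\|\le n^{-15}.$$

These three lemmas are proved in Appendices A.3–A.5. Together they bound the effect of a step at every depth.

**Proposition 3.6.** *Fix $B$. There is an event $\Omega_0$ of probability $1-o(1)$ with the following property. For each $\tau_0\in(0,\tau_*]$ and each sign, there is an event $\Omega$ with $\mathbb P(\Omega_0\setminus\Omega)\lesssim\mu^q+n^{-B}$ on which*
$$\bar f(x^\pm)=e^{S^++S^\circ}(Z_L+Y),\qquad S^+\ge\frac{p_0^2}{2n}.$$
*With norms taken on $\Omega$,*
$$\|Y\|_q\lesssim\min\Big\{\frac{\sqrt m}L,\frac{\sqrt n}{L^{3/2}}\Big\}+n^{-3/5},\qquad\|S^\circ\|_q\lesssim\sqrt{\frac\mu n}+n^{-3/5},\qquad\|S^+\|_q\lesssim\min\Big\{\mu^2,\frac{\mu m}n\Big\}.$$
*If $L\le K$, then $S_L=S^++S^\circ$ on $\Omega$.*

**Proof.** Take $H=\lceil n^{B+16}\rceil$. If $L\le H$, put $J=L$. Otherwise choose $J$ uniformly in $\{K,\dots,H\}$, independently of the weights. Let $\Omega_0$ be the event that no layer is dead and, if $L>H$, that the conclusion of Lemma 3.5 holds at $J$.

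Let $\Omega\subset\Omega_0$ be the event on which the two chains agree, $\zeta>H$, the chain lies in $\mathcal D$ throughout $[K,H]$, and $\sum_{l=K}^H\tau_l\le n^{0.2}$. If $L>H$, we also require $\tau_J\le n^{-15}$. Given the preceding requirements, at most $n^{15.2}$ values of $J$ violate this one. Lemmas 3.3 and 3.4 therefore give the probability bound.

By (6), each increment of $S_l$ is the sum of $s_l^+$, a predictable error and a martingale difference. Let $S^+=\sum_{l<K\wedge J}s_l^+$ and $S^\circ=S_J-S^+$. We have
$$\sum_l\mu_l^{k}\lesssim\mu^{k-1}\quad(k>1),\qquad\sum_{l<K}\mu_l\lesssim\log n.$$
The bound on $S^+$ follows from Lemma 3.3. By that lemma, Hölder's inequality and (2), the layers $l<K$ contribute to $\|S^\circ\|_q$ at most a constant times
$$\sum_{l<K}\Big(\frac{\mu_l^{3/2}}{\sqrt n}+\frac{\mu_l}n\Big)+\Big(\sum_{l<K}\frac{\mu_l^2}n\Big)^{1/2}\lesssim\sqrt{\frac\mu n}.$$
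For $l\ge K$, stop when the chain leaves $\mathcal D$ or the sum of the $\tau_l$ exceeds $n^{0.2}$. In $\mathcal D$, an increment has mean $O(\tau_ln^{-0.9})$ and fluctuation $O(\tau_l/\sqrt n)$. By (2), these layers contribute $O_q(n^{-0.7})$.

If $L\le H$, then (3) gives $|Y|\le|p_L|+|Z_L|\tau_L$. We bound this by Lemma 3.3 when $L\le K$, and by the definition of $\mathcal D$ otherwise. If $L>H$, Lemma 3.5 with $z=\tau_J\omega_J$ gives $Y=O(1/n)$. ∎

We now return to input dimension $d$. The last lemma, proved in Appendix A.6, measures the distance to the median. Put $\bar M=M/\|h_L(x)\|$.

**Lemma 3.7.** *We have $\bar f(x)-\bar M=O_P(1/L+1/\sqrt n)$. For every fixed $\eta>0$,*
$$\mathbb P\big(|f(x)-M|\le\eta|f(x)|/\sqrt n\big)\le C\sqrt\eta+o(1).$$

### Proof of the first claim

The range is nonempty because $n\lambda(L^{-2}+n^{-1})=1/d+L/n+\lambda\to0$.

Take $m=d-1$ and $\tau_0=\varepsilon/\sqrt d$. Since $\varepsilon^2n\lambda\to0$ and $L\nu\to0$, we have $L\mu\to0$. Choose $\bar\mu$ with $\mu\ll\bar\mu\ll1/L$, and stop the conditioned chain also when $\tau_l>\bar\mu$. By Lemma 3.3, it is stopped by time $L$ with probability $o(1)$.

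Before stopping, (5) shows that $p_{l+1}-p_l$ has conditional mean $O(\bar\mu|p_l|+\bar\mu^2)$ and conditional variance $O(\bar\mu p_l^2+\bar\mu^3)$. For the stopped chain, $\Delta=\max_{l\le L}\|p_l-p_0\|_2$ therefore satisfies
$$\Delta\lesssim\big(L\bar\mu+\sqrt{L\bar\mu}\big)(\Delta+\varepsilon+\bar\mu).$$
Hence $\Delta=o(\varepsilon+1/L)$. Also $p_0=\pm\varepsilon(1+o_P(1))$, and Proposition 3.6 gives $S_L=o_P(1/L+1/\sqrt n)$. By (3),
$$\bar f(x^\pm)=\bar f(x)\pm\varepsilon+o_P\big(\varepsilon+1/L+1/\sqrt n\big).\tag{7}$$
By Lemma 3.7, $f(x^-)<M<f(x^+)$ and $f(x)\ne M$ with probability tending to one. This proves the claim.

### Proof of the second claim

Now $\mu\to0$ and
$$\min\{\sqrt d/L,\ \sqrt n/L^{3/2}\}\lesssim(n\lambda)^{-1/2}\ll n^{-1/2}.$$
Since $Z_L$ is standard Gaussian, Proposition 3.6 gives, for both signs,
$$\frac{f(x^\pm)}{f(x)}=e^{S^+}\big(1+o_P(n^{-1/2})\big),\qquad S^+\ge0.\tag{8}$$
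Put $\Phi=M/f(x)$. The attack can succeed only if $\Phi$ lies between $1$ and $f(x^\pm)/f(x)$. By Lemma 3.7, $\sqrt n\,|\Phi-1|$ is bounded away from zero in probability. So (8) shows that success and $\Phi\le1$ occur together with probability $o(1)$.

By rotation invariance, we may take $x$ uniform on the sphere. Given the weights, the event $\{f(x)\ge M\}$ if $M\ge0$, or $\{f(x)\le M\}$ if $M<0$, has probability at least $1/2$. On this event $\Phi\le1$, unless $f(x)=0$. Hence $\Psi(\varepsilon)\le1/2+o(1)$.

For the second assertion, note that
$$\min\{\mu^2,\mu d/n\}\lesssim(\varepsilon^2/n)^{2/3}+\nu^2.\tag{9}$$
This is immediate unless $\tau_0$ exceeds both $(\tau_0^2d/n)^{1/3}$ and $\nu$. In that case $\tau_0\ge d/n$, so $\mu d/n\lesssim\tau_0d/n\le(\tau_0^2d/n)^{2/3}$.

If $\varepsilon\ll n^{1/8}$, then (9) gives $S^+=o_P(n^{-1/2})$. By (8), the attack then fails on $\{\Phi>1\}$ as well.

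### Proof of the third claim

Apply Proposition 3.6 with $B+1$ in place of $B$. By the hypotheses and (9), there is $\delta'>0$ such that, uniformly over the given lengths, $\mu\lesssim n^{-\delta'}$ and $\|Y\|_q+\|S^\circ\|_q\lesssim n^{-1/2-\delta'}$. Under the additional restriction on the lengths, the same bound holds for $\|S^+\|_q$.

The event $\Omega_0$ does not depend on the length. Markov's inequality with large $q$ and a union bound therefore make all these estimates simultaneous. The proof of the second claim now applies to all the lengths at once. ∎

### Proofs of Remarks 2.1 and 2.2

Suppose $\lambda\to\infty$ and $n^{1/4}\ll\varepsilon\ll\sqrt d$. Then $\sqrt n\,S^+\ge p_0^2/(2\sqrt n)\to\infty$ in probability. Since $L\gg\sqrt n$, Lemma 3.7 gives $\Phi=1+O_P(n^{-1/2})$. By (8), the attack succeeds on $\{\Phi>1\}$ up to an event of probability $o(1)$. The median argument, applied to the other half of the sphere, gives $\mathbb P(\Phi>1)\ge1/2-o(1)$.

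The two regimes in Remark 2.2 are $n\lambda\to0$ and $n\lambda\to\infty$. In the first, (7) applies and $\bar f(x)=O_P(1)$, so the sign changes. In the second, Proposition 3.6 gives $Y=o_P(1)$, so $f(x^\pm)$ has the sign of $Z_L$ with probability tending to one. ∎

## 4 The critical window

Let $\vartheta_0=\pi/2$ and
$$\cos\vartheta_{l+1}=\frac{\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l}{\pi}.$$
These are the angles between two orthogonal inputs at infinite width [CS09]. They decrease to zero, and $\vartheta_{l+1}=\vartheta_l-\vartheta_l^2/(3\pi)+O(\vartheta_l^3)$ gives $\vartheta_l=O(1/l)$. Define $\kappa>0$ by
$$\kappa^2=\sum_{l\ge0}\Big(\frac32-\frac{3\sin\vartheta_l\cos\vartheta_l+(\pi-\vartheta_l)(1+2\cos^2\vartheta_l)}{2\pi}\Big).$$
By [CS09], the $l$-th term equals $\mathbb E\sigma(G)^4-\mathbb E[\sigma(G)^2\sigma(G')^2]$ for standard Gaussians $G,G'$ with correlation $\cos\vartheta_l$. It is $O(\vartheta_l^2)$, so the series converges.

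**Theorem 4.1.** *Suppose $L^2/(nd)\to\lambda_1$ and $L^3/n^2\to\lambda_2$, with $0<\lambda_1+\lambda_2<\infty$. Suppose also $\varepsilon\sqrt n\to s\in(0,\infty)$. Let $(\Theta,P)$ be the unique solution with $\Theta\ge0$ of*
$$\dot\Theta=2\lambda_2P^2-\frac2{3\pi}\Theta^{3/2},\qquad\dot P=-\frac1\pi P\sqrt\Theta,\qquad\Theta(0)=\lambda_1s^2,\quad P(0)=s.\tag{10}$$
*Then, for independent standard Gaussians $G_0,G_1$,*
$$\Psi(\varepsilon)\to\mathbb P\big(\kappa|G_0G_1|<P(1)\big).$$
*Moreover, $0<P(1)\le C/\sqrt{\lambda_1+\lambda_2}$ for an absolute constant $C$. In particular, the limit is bounded away from one uniformly in $s$.*

**Proof.** *The differential equation.* Solutions are bounded on $[0,1]$ and have $P>0$. If $\lambda_1>0$, then $\Theta$ stays positive, and the vector field is locally Lipschitz there. If $\lambda_1=0$, every solution has $\Theta(t)\ge ct$ near zero. The Lipschitz constant between two solutions is then $O(t^{-1/2})$, which is integrable. In both cases Gronwall's inequality gives uniqueness.

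*The effect of the step.* Put $\Theta_l=L^2\tau_l^2$ and $P_l=\pm\sqrt n\,p_l$. Then $(\Theta_0,P_0)\to(\lambda_1s^2,s)$ in probability. Stop the conditioned chain also when $\Theta_l+|P_l|$ exceeds a large constant.

We have $\sqrt n\ll L\lesssim n^{2/3}$ and $\tau^2(w^2-1)=2p^2/n$. Before stopping, (4) and (5) therefore give the conditional means
$$\mathbb E[\Theta_{l+1}-\Theta_l]=\frac1L\Big(2\lambda_2P_l^2-\frac2{3\pi}\Theta_l^{3/2}+o(1)\Big),\qquad\mathbb E[P_{l+1}-P_l]=\frac1L\Big(-\frac1\pi P_l\sqrt{\Theta_l}+o(1)\Big).$$
The conditional variances are $O(\nu+n/L^3+n\nu/L^2)=o(1/L)$.

By Doob's inequality, the martingale parts vanish uniformly in probability. The interpolated paths are thus tight, and their limit points solve (10) up to the stopping time. For a large enough stopping constant, uniqueness gives $P_L\to P(1)$ in probability. The bound on $P(1)$ follows from Lemma 3.3.

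Since $\mu=O(1/L)$, Proposition 3.6 gives $S_L=o_P(n^{-1/2})$. By (3),
$$\sqrt n\,\big(\bar f(x^\pm)-\bar f(x)\big)\to\pm P(1)\quad\text{in probability}.\tag{11}$$

*The distance to the median.* Let $x_1=x$, and let $x_2,\dots,x_j$ be independent uniform points of the sphere. Write $g_l^{(i)}$ for the vector $g_l$ associated with $x_i$. For fixed $k$, a Taylor expansion gives
$$\log\frac{\|h_k(x_i)\|}{\|h_k(x_1)\|}=\frac1n\sum_{l\le k}\Big(\|\sigma(g_l^{(i)})\|^2-\|\sigma(g_l^{(1)})\|^2\Big)+O_P(1/n).$$
Given the earlier layers, the neurons of layer $l$ are i.i.d., and the correlations between different inputs tend to $\cos\vartheta_{l-1}$. Apply the central limit theorem layer by layer. After multiplication by $\sqrt n$, the left sides converge jointly to $\kappa_k(G_i-G_1)$. Here the $G_i$ are independent standard Gaussians, and $\kappa_k^2$ is the sum of the first $k$ terms of $\kappa^2$.

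Estimate (20) in Appendix A.6 shows that the later layers are negligible as $k\to\infty$. Since $Z_L$ is independent of the hidden weights,
$$\big(\sqrt n\,(\bar f(x_i)-\bar f(x))\big)_{2\le i\le j}\Rightarrow\big(\kappa G_0(G_i-G_1)\big)_{2\le i\le j}.$$
Fix $\eta>0$. Given the weights, $M$ lies between the empirical $(\frac12\pm\eta)$-quantiles of $f(x_2),\dots,f(x_j)$ with probability at least $1-2e^{-2(j-1)\eta^2}$. Let $d\to\infty$, then $j\to\infty$, then $\eta\to0$. We obtain
$$\sqrt n\,(\bar f(x)-\bar M)\Rightarrow\kappa G_0G_1.$$
This limit has no atoms, so the theorem follows from (11). ∎

## 5 An attack beyond the threshold

Attacks on hidden layers are used in practice to improve transferability [HKH+19]. In our model, such an attack provably succeeds at all depths at which the true gradient fails.

**Theorem 5.1.** *Suppose $L\ge\sqrt n$ and $1\ll\varepsilon\ll\sqrt d$. Let $\omega$ be the normalized projection onto $x^\perp$ of the gradient at $x$ of $z\mapsto\|\sigma(W_1z)\|$. With probability tending to one, $F$ has opposite signs at $x$ and at*
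$$x-\varepsilon\operatorname{sign}\big(F(x)f(x)\big)\,\omega .$$

**Proof.** Let $x'$ be the normalization of $x\pm\varepsilon\omega$, and put $t=\arctan(\varepsilon/\sqrt d)$. The gradient in the statement is $W_1^{\mathsf T}v_1$. Conditioning on $g_1$ and on this gradient gives
$$\frac{W_1x'}{\sqrt d}=z_0+(X-\langle\xi,v_1\rangle)\sin t\;v_1,\qquad z_0=g_1\cos t+\xi\sin t,$$
where $X\sim\pm\chi_{d-1}$, and $\xi$ is standard Gaussian and independent of $g_1$.

The vector $z_0$ is standard Gaussian, so $\|\sigma(z_0)\|=R_1+O_P(1)$. The segment from $z_0$ to $W_1x'/\sqrt d$ lies within distance $o_P(\sqrt n)$ of $g_1$. Along it, the gradient $\sigma(z)/\|\sigma(z)\|$ of $\|\sigma(z)\|$ is therefore $v_1+o_P(1)$. It follows that
$$S_1=\pm(1+o_P(1))\,\varepsilon\sqrt{2/n},\qquad\tau_1=o_P(1).$$

Now condition on $W_1$, and restrict the remaining layers to the plane spanned by $h_1(x)$ and $h_1(x')$. In a plane, the only unit tangent directions are plus and minus the gradient direction. So Proposition 3.6 applies with $m=1$ and gives
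$$f(x')/f(x)=e^{S_1}\big(1+O_P(n^{-1/2})\big).$$
By Lemma 3.7, $\Phi=M/f(x)=1+O_P(n^{-1/2})$, and $\Phi\ne1$ with probability tending to one. The attack takes the plus sign exactly when $\Phi>1$. Since $\varepsilon\to\infty$, the ratio $f(x')/f(x)$ passes $\Phi$ with probability tending to one. ∎

## Appendix A. Proofs of the supporting lemmas

### A.1 Proof of Lemma 3.1

We use downward induction on $l$. Suppose $a_l$ is standard Gaussian and independent of $W_1,\dots,W_l$. Condition on $W_1,\dots,W_{l-1}$, and let $\Pi$ be the projector onto $v_{l-1}^\perp$. Then
$$a_{l-1}=\langle g_l,e_l\rangle v_{l-1}+\Pi W_l^{\mathsf T}e_l .$$
The matrix $W_l\Pi$ is independent of $(g_l,a_l)$. So the second term has law $\mathsf N(0,\Pi)$ and is independent of $(g_l,a_l)$.

Given $D_l$, of rank $N$, we have $\|D_lg_l\|\sim\chi_N$. The vector $e_l$ is uniform on the unit sphere of the range of $D_l$, independently of $g_l$. Hence $\langle g_l,e_l\rangle$ is standard Gaussian, whatever the value of $D_l$. This completes the induction.

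The $\sigma$-fields $\mathcal F_l$ generated by $(W_1,\dots,W_l,a_l)$ increase with $l$, and the state at time $l$ is $\mathcal F_l$-measurable. Conditioning on $\mathcal F_{l-1}$ fixes $\langle g_l,e_l\rangle=Z_{l-1}$ and $e_l^{\mathsf T}W_l\Pi=a_{l-1}^{\mathsf T}\Pi$. Given also $(g_l,a_l)$, the remaining part $(I-e_le_l^{\mathsf T})W_l\Pi$ keeps its Gaussian law. Applying $W_l$ to $\omega_{l-1}$ gives the stated formula for $u$. The next state is a function of $(g,u,a',\tau,S)$, which proves the Markov property. ∎

### A.2 Proof of Lemma 3.2

**Sampling a transition.** Let $\gamma,\alpha,\xi$ be independent standard Gaussian vectors in $\mathbb R^n$. Put $D=\operatorname{diag}(1\{\gamma>0\})$ and $N=\operatorname{tr}D$, and call $i$ active if $D_i=1$. By A.1, the conditioning does not affect the law of $D$. We only need the case $N\ge2$.

Set $R_\circ=\|D\gamma\|$, $v'=D\gamma/R_\circ$ and $T=\|D\alpha\|$. Write
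$$D\alpha/T=(Z_\circ v'+\rho\hat e)/R_\circ,\qquad \hat e\perp v',\quad\|\hat e\|=1,\quad\rho>0.$$
Given $D$, rotation invariance of $D\alpha$ shows that the following are independent: $Z_\circ\sim\mathsf N(0,1)$, $\rho\sim\chi_{N-1}$, $T\sim\chi_N$, $(v',\hat e)$, $(I-D)\gamma$ and $(I-D)\alpha$. Since $Z_\circ=\langle\gamma,D\alpha\rangle/T$, the conditioning in Lemma 3.1 replaces $Z_\circ$ by $Z$. Thus we may take
$$R=\sqrt{Z^2+\rho^2},\quad e=\frac{Zv'+\rho\hat e}R,\quad g=Rv'+(I-D)\gamma,\quad a'=Te+(I-D)\alpha,\tag{12}$$
and $u=\xi+(X-\langle\xi,e\rangle)e$.

**Exact identities.** Write $y=\sigma(g+\tau u)=Rv'+\tau Du+r$. Then $r_i=(g_i+\tau u_i)_-$ for active $i$, and $r_i=(g_i+\tau u_i)_+$ otherwise. Put $\tilde a=a'-\langle a',v'\rangle v'$ and
$$I_1=\sum_i\frac{\tilde a_ir_i}\tau,\quad I_2=\sum_i\Big(\frac{2D_iu_ir_i}\tau+\frac{r_i^2}{\tau^2}\Big),\quad I_3=\sum_i(1-2D_i)\frac{r_i^2}{\tau^2},\quad I_4=\sum_i\frac{D_i\gamma_ir_i}{\tau^2}.$$
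The variable $G=\langle\xi,\rho v'-Z\hat e\rangle/R$ is standard Gaussian given $(\gamma,\alpha)$, and
$$\langle v',u\rangle=\frac{ZX+\rho G}R,\qquad\langle\hat e,u\rangle=\frac{\rho X-ZG}R,\qquad\|Du\|^2=X^2+\|D\xi\|^2-\langle\xi,e\rangle^2 .$$
Let $\phi=\langle y,v'\rangle/R$. Decomposing $y$ along $v'$ and its orthogonal complement gives
$$\frac{\phi-1}\tau=\frac{ZX+\rho G}{R^2}+\frac{\tau I_4}{RR_\circ},\tag{13}$$
$$\Big(\frac{\phi\tau'}\tau\Big)^2=\frac{\|Du\|^2+I_2}{R^2}-\Big(\frac{\phi-1}\tau\Big)^2,\tag{14}$$
$$\frac{\phi p'}\tau=\frac{T\rho(\rho X-ZG)}{R^3}+\frac{I_1}R,\tag{15}$$
$$e^{2(S'-S)}=1+\frac{2\tau(ZX+\rho G)+\tau^2(\|Du\|^2-R^2+I_3)}{(1+\tau^2)R^2}.\tag{16}$$

**The event $\mathcal E$.** Define
$$\Lambda_i=(|\xi_i|+|\alpha_i|)\,1\{|\gamma_i|\le6\tau(|\xi_i|+|\alpha_i|)\}.$$
Every positive moment of $\Lambda_i$ is $O(\tau)$. By Rosenthal's inequality, $\sum_i\Lambda_i^2=O_q(n\tau+1)$.

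Let $\mathcal E$ be the event that:

- $N\ge2$;
- each of $R_\circ^2$, $T^2$, $\|D\xi\|^2$, $\|\alpha\|^2$ and $\sum_i\Lambda_i^2$ is within $n^{2/3}$ of its mean;
- $|Z_\circ|$, $|G|$ and $|\langle\xi,e\rangle|$ are at most $\log n$.

This event holds w.o.p., and on it $X'^2\le\|a'\|^2=\|\alpha\|^2\le2n$.

Below, norms of error terms are taken on $\mathcal E$. A variable with unconditional mean zero is called centered. Its mean given $\mathcal E$ is at most $n^{-10}$ times its $L^2$ norm, and is absorbed in the errors. We have
$$R_\circ,\,T=\sqrt{n/2}\,\big(1+O_q(n^{-1/2})\big),\qquad R/R_\circ,\ \rho/R_\circ=1+O_q(\nu).$$

**Comparison with i.i.d. sums.** Put $b=X\sqrt{2/n}$, so that $|b|\le2$ and $w^2=1+b^2$. Put $\eta=n^{-1/2}+|pZ|/n\lesssim\sqrt\nu$. From (12),
$$e=\frac{R_\circ}{RT}D\alpha+\frac{Z-Z_\circ}{RR_\circ}D\gamma,\qquad\tilde a=\frac{R_\circ}RD\alpha-\frac{TZ_\circ}{RR_\circ}D\gamma+(I-D)\alpha .$$
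On inactive coordinates, $(g_i,u_i,\tilde a_i)=(\gamma_i,\xi_i,\alpha_i)$. On active coordinates,
$$g_i=(1+\eta_1)\gamma_i,\qquad u_i=\xi_i+(b+\eta_2)\alpha_i+\eta_3\gamma_i/\tau,\qquad\tilde a_i=(1+\eta_4)\alpha_i+\eta_5\gamma_i .$$
The coefficients $\eta_j$ do not depend on $i$. They are $O_q(\eta)$, and are uniformly $o(1)$ on $\mathcal E$.

Define $r^\circ$ and $I_j^\circ$ by replacing $(g,u,\tilde a)$ with $(\gamma,\xi+bD\alpha,\alpha)$. On $\mathcal E$, both $r_i$ and $r_i^\circ$ vanish unless $\Lambda_i>0$, and both are $O(\tau\Lambda_i)$. When $\Lambda_i>0$, the replacement changes each of $r_i/\tau$, $u_i$ and $\tilde a_i$ by $O(\Lambda_i\max_j|\eta_j|)$. The summands of $I_j^\circ$ are i.i.d. and bounded by $C\Lambda_i^2$. Hence
$$I_j=n\iota_j+\Delta_j+O_q\big(\eta(n\tau+1)\big),\qquad\Delta_j\text{ centered},\quad\Delta_j=O_q(\sqrt{n\tau}+1),\tag{17}$$
where $\iota_j$ is the mean of one summand of $I_j^\circ$.

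On $\mathcal E$ we also have $|I_j|\lesssim n\tau+n^{2/3}$. By (13), (14) and (16), each of $\phi-1$, $(\tau'/\tau)^2-w^2$ and $S'-S$ is then $O(\tau)+o(1)$. In particular, $\tau/2\le\tau'\le3\tau$.

**The means.** Gaussian integration by parts in $\alpha_i$ gives
$$\iota_1=-b\,\mathbb P\big(\gamma_i>0>\gamma_i+\tau(\xi_i+b\alpha_i)\big)=-\frac{b\arctan(\tau w)}{2\pi}.$$
For $t>0$ and $k=1,2$,
$$\mathbb E\big[(t-\gamma_i)^k;\,0<\gamma_i<t\big]=\frac{t^{k+1}}{(k+1)\sqrt{2\pi}}+O(t^{k+3}).$$
Also $\mathbb E(\xi_i)_+^3=2/\sqrt{2\pi}$. So, up to $O(\tau^3)$, active coordinates contribute $-2\tau w^3/(3\pi)$ to $\iota_2$, and inactive ones contribute $\tau/(3\pi)$. Thus
$$\iota_2=-\frac\tau{3\pi}(2w^3-1)+O(\tau^3).$$
Let $\psi(t)=\mathbb E[(\gamma_i+t\xi_i)_-^2;\gamma_i>0]$. Then $\psi'(t)=O(t^2)$, so
$$\iota_3=\frac{\psi(\tau)-\psi(\tau w)}{\tau^2}=O(\tau b^2).$$
Finally, $\iota_4=O(\tau)$.

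**Conclusion.** Substituting (17) into (13) gives $(\phi-1)/\tau=2\tau\iota_4+O_q(\sqrt\nu)$. So $\phi$ equals a deterministic number $1+O(\tau^3)$, plus an error $O_q(\tau\sqrt\nu)$.

Expand the ratio in (14) to first order in the centered variables $\|D\xi\|^2-n/2$, $R_\circ^2-n/2$ and $\Delta_2$. This writes $(\tau'/\tau)^2$ as the sum of a deterministic number $w^2+2\iota_2+O(\tau^3)$, a centered variable $O_q(n^{-1/2})$, and an error $O_q(\tau\sqrt\nu+\nu)$. Since $\tau\sqrt\nu\le\tau^2+\nu$, this proves (4).

The same expansion in (15) gives
$$\frac{\phi p'}\tau=X\Big(1-\frac{\arctan(\tau w)}\pi\Big)+\Big[X\frac{T^2-R_\circ^2}n+\sqrt{\frac2n}\,(\Delta_1-ZG)\Big]+O_q\big(|X|(\tau\sqrt\nu+\nu)+\tau+\nu\big).$$
The bracket is centered and is $O_q(\sqrt\tau+(1+|X|)\sqrt\nu)$. Multiplying by $\tau/\phi$ proves (5).

The numerator in (16) equals
$$2\tau\rho G+p^2+n\tau^2\iota_3+O_q(|pZ|+\tau^2\sqrt n),$$
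and $n\tau^2\iota_3=O(\tau p^2)$. Hence
$$e^{2(S'-S)}=1+\Xi+\frac{2\sqrt2\,\tau G}{(1+\tau^2)\sqrt n}+O_q\Big(\frac{|pZ|}n+\frac{\tau^2}{\sqrt n}+\frac\tau n\Big),$$
where $\Xi=(2p^2/n)(1+O(\tau))$ is deterministic. Expanding the logarithm around $1+\Xi$ proves (6), with $s^+=\frac12\log(1+\Xi)$. ∎

### A.3 Proof of Lemma 3.3

**Two Lyapunov functions.** For a regular state, put
$$\beta=2X^2/n\in[0,4],\qquad V=\tau+6\beta+\nu,\qquad U=\tau^2V.$$
Let $A=(\tau'/\tau)^2$ and $\tilde b=\sqrt{2/n}\,p'/\tau$, so that $\beta'=\tilde b^2/A$. For $\tau_*$ small enough, (4) gives
$$(1-\tau/2)(1+\beta/2)-C\nu\le\mathbb EA\le1+\beta-\tau/5+C\nu .$$
By (5), $\operatorname{fl}(\tilde b)\lesssim\sqrt{\nu V}$ and
$$|\mathbb E\tilde b|\le\sqrt\beta\,\big(1-\tau/\pi+C(\tau^2+\nu)\big)+C(\tau+\nu)/\sqrt n .$$
Square this inequality. Use $2/\pi>1/2$, and bound $\tau\sqrt{\beta/n}$ by $c\tau\beta+\tau/(cn)$ with $c$ small. We get
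$$\mathbb E\tilde b^2\le\beta(1-\tau/2)+C\nu V,\qquad\operatorname{fl}(\tilde b^2)\lesssim V\sqrt\nu .$$
Jensen's inequality and an expansion of $1/A$ around $\mathbb EA$ now give
$$\mathbb E\tau'\le\tau\Big(1+\frac\beta2-\frac\tau{10}+C\nu\Big),\qquad\mathbb E\beta'\le\frac\beta{1+\beta/2}+C\nu V\le\beta-\frac{\beta^2}6+C\nu V.$$
The quadratic form $\tau^2/10-\tau\beta/2+\beta^2$ is positive definite. Hence
$$\mathbb EV'\le V-cV^2+C\nu V.$$

Next, $U'=\tau^3A^{3/2}+6\tau^2\tilde b^2+\nu\tau^2A$. Since $(1+\beta)^{3/2}\le1+3\beta$ on $[0,4]$, we have $\mathbb EA^{3/2}\le1+3\beta+C\nu$. The resulting terms $\pm3\tau^3\beta$ cancel, leaving
$$\mathbb EU'\le(1+C\nu)U.$$
Also $\operatorname{fl}(V')\lesssim V\sqrt\nu$ and $\operatorname{fl}(U')\lesssim U\sqrt\nu$. A Taylor expansion of $t^q$ around the mean therefore yields
$$\mathbb EV'^q\le V^q(1-cV+C_q\nu),\qquad\mathbb EU'^q\le U^q(1+C_q\nu).\tag{18}$$

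Let $z_l=\|V_l1_{l<\zeta}\|_q$. By (18) and Jensen's inequality, $z_{l+1}\le z_l(1-c'z_l+C'\nu)$. While $z_l\ge2C'\nu/c'$, the reciprocal $1/z_l$ increases by at least $c'/2$ per step. Once $z_l$ is below that level, it stays below twice that level. Thus
$$z_l\lesssim\frac1{l+1}+\nu.$$
By (18), the process $(1+C_q\nu)^{-l}U_l^q$, stopped at $\zeta$, is a supermartingale. Moreover $\|U_0\|_q\lesssim\mu^3$. Since $\tau^3\le U\le V^3$ and $p^2\le nU$, we obtain, for $l\le K$,
$$\|\tau_l\|_q\lesssim\mu_l,\qquad\|p_l\|_q\lesssim\sqrt n\,\mu_l^{3/2}.$$
The maximal inequality for this supermartingale gives the bound on $\max\tau_l$.

**The remaining bounds.** In the true chain, $Z_l$ is standard Gaussian by Lemma 3.1. In the null chain, so is $X_l$, except that it is zero in the degenerate cases.

The law $\pm\chi_m$ has a density proportional to $|X|^{m-1}1\{\pm X>0\}$ with respect to $\mathsf N(0,1)$. The Gaussian moment formula bounds the $L^2$ norm of this density by $C^m$. The two chains have the same kernel, so Cauchy–Schwarz gives
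$$\mathbb P(X_l^2>t)\le2C^me^{-t/4}.$$
Hence $\|X_l\|_q\lesssim\sqrt m$. These bounds pass to the conditioned chain, because the chains agree w.o.p. and regular states are polynomially bounded. Hölder's inequality gives $\|p_l\|_q\lesssim\sqrt m\,\mu_l$.

W.o.p. the conditions on $Z$ and $X$ in the definition of a regular state hold up to time $\zeta\wedge H$. The condition on $\tau$ fails by time $K$ with probability $O(\mu^q)$. For $l\ge K$ we have $z_l\lesssim\nu$ for every $q$. So w.o.p. $V_l\le n^{-0.99}$ for all $l\in[K,H]$ with $l<\zeta$. Such states lie in $\mathcal D$, and the next state has $\tau'\le3\tau<\tau_*$. Since $\mu\ge1/n$, the total exceptional probability is $O(\mu^q)$. ∎

### A.4 Proof of Lemma 3.4

For independent chi variables and $1\le N\le n$,
$$\mathbb E\Big(\frac{\chi_{N-1}}{\chi_N}\Big)^{1/2}=\frac{\Gamma(N/2-1/4)^2}{\Gamma(N/2-1/2)\,\Gamma(N/2)}\le e^{-1/(8n)}.\tag{19}$$
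The inequality follows from $(\log\Gamma)''(t)\ge1/t$, and is trivial for $N=1$.

**The null chain contracts.** In the null chain, $\tau_l$ is the tangent of the angle between two fixed inputs. Given the earlier weights, $g$ and $u$ are independent standard Gaussian vectors. Let $\Pi$ project onto $v'^\perp$, and put $A_0=\|\Pi Du\|^2/R^2$. Given $N$, it is distributed as $\chi_{N-1}^2/\chi_N^2$.

Let $\mathcal E_0$ be the event that $R^2,\|\Pi Du\|^2\in[n/4,n]$ and $\|u\|^2\le2n$. It has probability at least $1-e^{-cn}$, and on it $\phi=1+O(\tau)$. As in (14),
$$\Big(\frac{\phi\tau'}\tau\Big)^2=A_0+\frac{I_2}{R^2}-\frac{\langle v',u+r/\tau\rangle^2-\langle v',u\rangle^2}{R^2}.$$
Suppose $\tau\le n^{-0.99}$. The $I_j$ are now exactly the i.i.d. sums of A.2 with $b=0$. So $I_j=O_q(n^{0.01})$ and $\mathbb EI_2\le0$. Further, $\langle v',u\rangle$ is standard Gaussian and $\langle v',r\rangle/\tau=\tau I_4/R$. Both $\phi-1$ and the last fraction are therefore $o(1/n)$ in $L^2$ on $\mathcal E_0$.

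On $\mathcal E_0$ we also have $A_0^{-3/4}R^{-2}=2/n+O_q(n^{-3/2})$. Concavity of $t^{1/4}$ and (19) give
$$\mathbb E\big[(\tau'/\tau)^{1/2};\mathcal E_0\big]\le\mathbb E\big[A_0^{1/4};\mathcal E_0\big]+\frac{\mathbb EI_2}{2n}+o(1/n)\le e^{-1/(9n)}.$$

Call a trajectory of length at most $H+1$ *bad* if all its $\tau_j$ lie in $(0,n^{-0.99}]$ and their sum exceeds $n^{0.15}$. A bad trajectory has $\tau_j>1/H$ for some $j\ge n^{1.1}$. Iterate the last display, and apply Markov's inequality and a union bound. This shows that the null chain is bad with probability at most $\exp(-cn^{0.1})$, for every initial angle.

**Change of measure.** Realize the transitions of the true chain by (12). Call a transition *mixing* if $N\ge2$, $R\le n$, $\|u\|\le n$, and some inactive coordinate satisfies $\gamma_i+\tau\xi_i\ge\tau$. From a state in $\mathcal D$, a transition is mixing with probability at least $c\min(n\tau,1)-e^{-cn}$.

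The probability that these conditional probabilities add up to $\log^2n$ without any mixing transition is at most $\exp(-\log^2n)$. In $\mathcal D$ we have $\tau\le n^{-0.99}\min(n\tau,1)$. So w.o.p., as long as the chain stays in $\mathcal D$, the $\tau_l$ from time $K$ up to the first mixing transition, or up to $H$ if none occurs, sum to at most one. Also, w.o.p. $|Z_l|\ge\exp(-\log^2n)$ for all $l\le H$.

At the first mixing transition, condition on the past and on all the independent variables in (12), including $\xi$, except $T$ and $(I-D)\alpha$. This determines $\tau'$, $\omega'$ and the fact that the transition is mixing. We have
$$Z'=\frac{TZ}R,\qquad X'=T\langle e,\omega'\rangle+\langle(I-D)\alpha,\omega'\rangle .$$
Since $\|\Pi y\|\le\tau\|u\|$ and some inactive coordinate of $y$ is at least $\tau$, we have $\|(I-D)\omega'\|\ge1/n$. The density of $T$ is at most one. So $(Z',X')$ has a conditional density bounded by $n^2\exp(\log^2n)$.

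On $\mathcal D$, this bound is at most $\exp(n^{0.01})$ times the standard Gaussian density on $\mathbb R^2$, which is the initial law of the null chain. By the Markov property, the remaining trajectory stays in $\mathcal D$ and is bad with probability at most $\exp(n^{0.01}-cn^{0.1})$. Since $1+n^{0.15}\le n^{0.2}$, the lemma follows. ∎

### A.5 Proof of Lemma 3.5

Relabel layer $J+j$ as $j$, and let $\Pi_j$ project onto $v_j^\perp$. Define
$$Q_0=\Pi_0,\qquad Q_j=R_j^{-1}\Pi_jD_jW_jQ_{j-1},$$
with $Q_j=0$ at a dead layer. As with the matrix products in [HN20], the length of $Q_jz$ for a fixed $z$ evolves by independent factors. Here each factor is distributed as $\chi_{N-1}/\chi_N$. Summing (19) over a basis gives $\mathbb E\|Q_j\|^{1/2}\le ne^{-j/(8n)}$.

By Markov's inequality and union bounds, with probability $1-O(1/n)$ we have $\|a\|\le2\sqrt n$ and, for all $j\ge1$,
$$\|Q_j\|\le n^6e^{-j/(8n)},\qquad\|W_j\|\le nj,\qquad\min_i|g_{j,i}|\ge(nj)^{-2}.$$
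If no layer is dead, then also $R_j\ge(nj)^{-2}$. For $\|z\|\le n^{-15}$,
$$\sum_{j\ge1}(nj)^3\|Q_{j-1}z\|\lesssim n^{-2}.$$

We claim that the image of $v_0+z$ at layer $j$, divided by $R_1\cdots R_j$, equals $\phi_jv_j+Q_jz$, where $\phi_0=1$ and $|\phi_j-\phi_{j-1}|\le(nj)^3\|Q_{j-1}z\|$. Suppose this holds before layer $j$. Then $\phi_{j-1}=1+O(n^{-2})$ and $\|W_jQ_{j-1}z\|\lesssim n^{-2}(nj)^{-2}$. So $\phi_{j-1}g_j+W_jQ_{j-1}z$ has the same signs as $g_j$. Layer $j$ therefore acts as the linear map $D_jW_j$, and the claim holds at $j$.

At the last layer, the normalized image is within $O(n^{-2})$ of that of $v_0$. Taking the inner product with $a$ proves the lemma. ∎

### A.6 Proof of Lemma 3.7

**Upper bound.** Let $x'$ be uniform on the sphere, independently of the weights. Given the weights, $|f(x')-f(x)|\ge|M-f(x)|$ with probability at least $1/2$. So it suffices to show that
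$$\bar f(x')-\bar f(x)=O_P(1/L+1/\sqrt n).$$
For fixed $k$, the law of large numbers and Chebyshev's inequality give two facts. The angle between $h_k(x)$ and $h_k(x')$ tends in probability to the number $\vartheta_k$ of Section 4, and $\|h_k(x')\|/\|h_k(x)\|=1+O_P(n^{-1/2})$. This settles the case of bounded $L$. Passing to subsequences, we may assume $L\to\infty$.

Take $k$ large, and condition on $x'$ and the first $k$ layers. Restrict the remaining layers to the plane spanned by $h_k(x)$ and $h_k(x')$. This is a random network with input dimension two. After rescaling, its input $h_k(x')$ is one of the two points $x^\pm$. By Proposition 3.6 with $m=1$, outside an event of probability $O(\vartheta_k)+o(1)$,
$$\bar f(x')=\frac{\|h_k(x')\|}{\|h_k(x)\|}\,e^{\Delta}(Z_L+Y),\qquad\|\Delta\|_2\lesssim\sqrt{\frac{\vartheta_k}n},\qquad\|Y\|_2\lesssim\frac1L+n^{-3/5}.\tag{20}$$
Since $\vartheta_k\to0$, the upper bound follows.

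**Lower bound.** Let $x_1=x,x_2,\dots,x_d$ be orthogonal vectors of norm $\sqrt d$. Put
$$E_i=\{|f(x_i)-M|\le\eta|f(x_i)|/\sqrt n\}.$$
These events are exchangeable by rotation invariance.

The vectors $W_1x_1$ and $W_1x_2$ are independent. Condition on $W_1x_2$, on the direction of $\sigma(W_1x_1)$, and on the later weights. Then $f(x_2)$ is fixed, and $f(x_1)$ is a fixed multiple of a $\chi_N$ variable with $N\le n$. The density of $\log\chi_N$ is at most $C\sqrt n$.

On $E_1\cap E_2\cap\{f(x_1)\ne0\}$ we have $|f(x_2)/f(x_1)-1|\le3\eta/\sqrt n$. This confines $\log\chi_N$ to an interval of length $O(\eta/\sqrt n)$. Hence $\mathbb P(E_1\cap E_2)\le C\eta+o(1)$, and
$$\mathbb P(E_1)^2\le\mathbb E\Big(\frac1d\sum_{i=1}^d1_{E_i}\Big)^2\le\frac1d+C\eta+o(1).$$
This proves the lemma. ∎
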